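\documentclass[10pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\mZ}{\mathbf{Z}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Support Recovery in Atomic Line Spectral Estimation:\\ A Short Proof via the Schwarz Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Li and Tang proved that atomic norm regularization, applied to $2n+1$ samples of well-separated sinusoids in Gaussian noise of variance $\sigma^2$, finds the right number of frequencies and locates each to within $O(\sigma\sqrt{\log n/n^3})$. This work gives a short, self-contained proof of their theorem, constants included. The candidate solution comes from a single minimization in which each frequency is confined to a small interval. Its optimality is certified by extending the dual polynomial to the complex plane and applying the Schwarz lemma. No fixed point theorem, Hessian or table of kernel values is needed. The proof also removes the condition on the dynamic range of the coefficients and improves the constants.

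\bigskip
\noindent{\em Keywords:} atomic norm, dual certificate, line spectral estimation, Schwarz lemma, support recovery
\end{abstract}

\section{Introduction}

In line spectral estimation one observes
\begin{equation}\label{eqn:model}
y_\ell=\sum_{j=1}^k c_j^\star e^{i2\pi f_j^\star \ell}+w_\ell,\qquad \ell=-n,\ldots,n,
\end{equation}
where $w_\ell$ is noise, and seeks the model order $k$, the frequencies $f_j^\star$ and the nonzero complex coefficients $c_j^\star$. Least squares with an atomic norm penalty~\cite{BTR} is a convex method for this task that does not need to know $k$. A priori it could split one frequency into several, or create spurious ones. Li and Tang~\cite{LT} showed that it does neither, and that its frequency error is within a logarithmic factor of the Cram\'er--Rao bound.

\begin{theorem}[Informal, \cite{LT}]
Let the noise be white and Gaussian with variance $\sigma^2$. Assume that the frequencies are separated by slightly more than $2.5/n$, and that the coefficients are of comparable size and large relative to the noise. Then, with probability at least $1-1/n^2$, the suitably regularized estimator has exactly $k$ atoms, and
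\[
\max_j|c_j^\star||\hat f_j-f_j^\star|=O\Big(\sigma\frac{\sqrt{\log n}}{n^{3/2}}\Big),\qquad
\max_j|\hat c_j-c_j^\star|=O\Big(\sigma\sqrt{\frac{\log n}{n}}\Big).
\]
\end{theorem}

The formal statement is Theorem~\ref{thm:LT}. Its original proof extends over eleven appendices and relies on numerically tabulated bounds. The proof below uses only textbook analysis, and its arithmetic can be checked by hand.

\section{Signal Model and Main Result}\label{sec:model}

We keep the setting of~\cite{LT}. The integer $n=2M$ is even, and the $w_\ell$ are i.i.d.\ centered complex Gaussian variables with $\E|w_\ell|^2=\sigma^2>0$. The atoms are $\va(f)=(e^{i2\pi f\ell})_{|\ell|\le n}$ for $f\in\R/\mathbb{Z}$, so that \eqref{eqn:model} reads $\y=\sum_jc_j^\star\va(f_j^\star)+\w$. The atomic norm is
\[
\|\x\|_\A=\inf\Big\{\sum_m|c_m|:\ \x=\sum_mc_m\va(f_m)\Big\},
\]
and the estimator solves
\begin{equation}\label{eqn:primal}
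\operatorname*{minimize}_{\x\in\C^{2n+1}}\ F(\x):=\frac12\|\y-\x\|_\mZ^2+\lambda\|\x\|_\A .
\end{equation}
Here $\|\x\|_\mZ^2=\x^H\mZ\x$, and $\mZ$ is the diagonal matrix with entries
\begin{equation}\label{eqn:Z}
Z_\ell=\frac1{M^2}\sum_{p\in\mathbb{Z}}\Big(1-\frac{|p|}M\Big)_+\Big(1-\frac{|\ell-p|}M\Big)_+\ \in\Big[0,\frac1M\Big].
\end{equation}
The estimated frequencies and coefficients are those of a decomposition of the solution that attains its atomic norm.

Let $\Delta$ be the least wrap-around distance between two true frequencies, and let $c^\star_{\min}$ and $c^\star_{\max}$ be the extreme values of $|c_j^\star|$. Put
\[
B^\star=c^\star_{\max}/c^\star_{\min},\qquad \gamma_0=\sigma\sqrt{\log n/n},\qquad \gamma=\gamma_0/c^\star_{\min}.
\]

\begin{theorem}[{\cite[Theorem 2.1]{LT}}]\label{thm:LT}
Let $n\ge130$, $\Delta\ge2.5009/n$ and $\lambda=0.646X^\star\gamma_0$, where $X^\star>0$ satisfies $X^\star B^\star\gamma\le10^{-3}$ and $B^\star/X^\star\le10^{-4}$. With probability at least $1-1/n^2$, the solution of \eqref{eqn:primal} is a sum $\sum_{j=1}^k\hat c_j\va(\hat f_j)$ of exactly $k$ atoms, which can be numbered so that
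\[
\max_j|c_j^\star||\hat f_j-f_j^\star|\le0.4(X^\star+35.2)\gamma_0/n,\qquad
\max_j|\hat c_j-c_j^\star|\le(X^\star+35.2)\gamma_0 .
\]
\end{theorem}

We prove the following stronger statement, in which the dynamic range $B^\star$ plays no part.

\begin{theorem}\label{thm:main}
Let $n\ge130$, $\Delta\ge2.5/n$ and
\begin{equation}\label{eqn:snr}
3400\,\gamma_0\le\lambda\le c^\star_{\min}/10 .
\end{equation}
With probability at least $1-1/n^2$, program \eqref{eqn:primal} has a unique solution, and a unique decomposition attains its atomic norm. This decomposition $\sum_{j=1}^k\hat c_j\va(\hat f_j)$ has exactly $k$ atoms, which can be numbered so that
\begin{equation}\label{eqn:bounds}
\max_j|c_j^\star||\hat f_j-f_j^\star|\le0.064\,\lambda/n,\qquad
\max_j|\hat c_j-c_j^\star|\le1.03\,\lambda .
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:LT} from Theorem~\ref{thm:main}]
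Since $B^\star\ge1$, we have $X^\star\ge10^4$ and $X^\star\gamma\le10^{-3}$. Hence $6460\gamma_0\le\lambda\le10^{-3}c^\star_{\min}$, which gives \eqref{eqn:snr}. The two bounds in \eqref{eqn:bounds} are then at most $0.042X^\star\gamma_0/n$ and $0.67X^\star\gamma_0$.
\end{proof}

Table~\ref{tab:comp} shows where the new proof saves work.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
&\textbf{Li and Tang~\cite{LT}}&\textbf{This work}\\
\midrule
Candidate solution&two contraction mappings&one constrained minimization\\
Passage to $\lambda\to0$&implicit function theorem&none\\
Dual polynomials&three&one\\
Kernel tail estimates&$K,\ldots,K^{(4)}$, tabulated&$K$ and $K'$, in closed form\\
Near a frequency&curvature estimates&Schwarz lemma\\
Noise estimates&three, on a grid&one, on a strip\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Here $K$ is the Jackson kernel.}\label{tab:comp}
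\end{table}

\section{Prior Art and Borrowed Ideas}

Cand\`es and Fernandez-Granda~\cite{CF} proved exact recovery from noiseless data by building a dual certificate from translates of the Jackson kernel. From them we take the summation of the kernel's tails over a separated set and the division into near and far regions. The noisy localization results~\cite{ADG,F,TBR} control the mass that the estimator places away from the true frequencies, but do not count its atoms.

Duval and Peyr\'e~\cite{DP} obtained the correct number of atoms for sufficiently small noise, assuming a non-degenerate source condition. Ferreira Da Costa and Chi~\cite{FC} verified that condition for two close sources, possibly accompanied by well-separated ones. Poon, Keriven and Peyr\'e~\cite{PKP} gave a quantitative theory for general kernels. For the Jackson kernel it requires a separation of order $k^{1/4}/n$, and its noise conditions and error bounds depend on $k$. These three works measure the noise in the Euclidean norm, and they do not yield Theorem~\ref{thm:LT}. Like~\cite{LT}, they rest on perturbing a noiseless certificate. We know of no earlier proof of Theorem~\ref{thm:LT} other than the original.

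Solving a restricted problem and then checking that its residual certifies global optimality is the primal-dual witness method; see Fuchs~\cite{Fu}, Tropp~\cite{T} and Wainwright~\cite{W}. Our bound on the coefficients is the diagonal dominance argument familiar from that literature. The idea of taking the witness from the nonconvex $k$-atom least-squares problem is due to Li and Tang~\cite{LT}, and so is the weighting of frequency errors by $|c_j^\star|$. Bounding a Gaussian analytic function through the sub-mean value inequality is a standard device; see~\cite{HKPV} for background. What we add is the direct analysis of the constrained minimizer, and the use of a bound on a complex disc in place of the estimates on higher derivatives.

\section{Proof by a One-Step Witness Construction}\label{sec:proof}

We rescale frequencies by $s=\pi Mf$ and write $\vb(s)=\va(s/(\pi M))$. Distances between real points are now taken modulo $\pi M$, and the true locations $s_j^\star=\pi Mf_j^\star$ are at least $1.25\pi$ apart. By \eqref{eqn:Z}, the $Z_\ell$ are the Fourier coefficients of the square of the normalized Fej\'er kernel. This square is the Jackson kernel
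\begin{equation}\label{eqn:K}
K(z):=\sum_\ell Z_\ell e^{-2i\ell z/M}=\Big(\frac{\sin z}{M\sin(z/M)}\Big)^4,\qquad z\in\C .
\end{equation}
It is even, $K(0)=1$, and $\vb(s)^H\mZ\vb(s')=K(s-s')$. Likewise $\vb(s)^H\mZ\w$ extends to the entire function
\[
W(z):=\sum_\ell Z_\ell w_\ell e^{-2i\ell z/M}.
\]

We use the standard optimality criterion (compare~\cite[Proposition 4.1]{LT}). Since $Z_\ell=0$ for $|\ell|\ge n-1$, the quadratic term in \eqref{eqn:primal} is not strongly convex, so uniqueness needs a short argument. It is included in Appendix~\ref{sec:C}.

\begin{proposition}\label{pro:bip}
Let $\hat\x=\sum_{j=1}^kc_j\vb(s_j)$, where all $c_j\ne0$ and the matrix $[K(s_j-s_m)]_{j,m}$ is nonsingular. Suppose that $Q(s)=\vb(s)^H\mZ(\y-\hat\x)/\lambda$ satisfies
\begin{align*}
Q(s_j)&=\sign(c_j):=c_j/|c_j|\quad\text{for all }j &&\text{(Interpolation)},\\
|Q(s)|&<1\quad\text{at all other points of }\R/\pi M\mathbb{Z} &&\text{(Boundedness)}.
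\end{align*}
Then $\hat\x$ is the only solution of \eqref{eqn:primal}, and the given decomposition is the only one that attains $\|\hat\x\|_\A$.
\end{proposition}

\subsection{Proof Outline}

We minimize the $k$-atom objective with each location confined to a small interval around the true one. Near the $j$th location, the dual polynomial $Q$ is the contribution of the $j$th atom plus an interference term $E_j$, which collects the noise and the other atoms. One inequality, \eqref{eqn:E} below, shows that $E_j$ is small, even on a complex disc of radius one. Its value at the center bounds the coefficient error. Cauchy's estimate for its derivative shows that the location constraint is inactive. Finally, the Schwarz lemma shows that it cannot offset the decay of $K$ away from the peak.

The inputs are three lemmas, proved in Appendices~\ref{sec:A} and~\ref{sec:B}. Throughout, $M\ge65$.

\begin{lemma}[Main lobe]\label{lem:lobe}
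Let $\delta$ be real with $|\delta|\le0.01$.
\begin{itemize}
\item[(a)] For complex $|z|\le1$, we have $|K(z)|\ge1/2$ and $|K(z+\delta)/K(z)-1|\le2|\delta|$.
\item[(b)] We have $0\le1-K(\delta)\le\delta^2$ and $\delta K'(\delta)\le-1.33\,\delta^2$.
\item[(c)] For real $|s|\le\pi M/2$, we have $0\le K(s)\le e^{-0.66\min(s^2,1)}$. Moreover $|K'|\le1.2$ on $\R$.
\end{itemize}
\end{lemma}

\begin{lemma}[Tails]\label{lem:tail}
Let $1.95\le u\le3.9$ and $z=\xi+i\eta$. If the real points $\xi,\xi_1,\ldots,\xi_r$ are pairwise at distance at least $u$, then
\[
\sum_m|K(z-\xi_m)|\le2.25\Big(\frac{\cosh\eta}u\Big)^4,\qquad
\sum_m|K'(z-\xi_m)|\le14\Big(\frac{\cosh\eta}u\Big)^4 .
\]
\end{lemma}

\begin{lemma}[Noise]\label{lem:noise}
With probability at least $1-1/n^2$, we have $|W(z)|\le34\gamma_0$ on the whole strip $|\im z|\le1$.
\end{lemma}

\subsection{A Formal Proof: Applying the Schwarz Lemma}

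We work on the event of Lemma~\ref{lem:noise}. Dividing the signal, the noise and the unknown $\x$ by $\lambda$, we may assume that $\lambda=1$. Then \eqref{eqn:snr} gives
\[
|c_j^\star|\ge10\ \text{ for all }j,\qquad |W(z)|\le0.01\ \text{ for }|\im z|\le1 .
\]

\subsubsection{Constructing the Witness}

The intervals $I_j=\{s:|c_j^\star||s-s_j^\star|\le0.1\}$ have radius at most $0.01$, so any two of them are at distance at least $1.25\pi-0.02>3.9$. Let $(s_j,c_j)_{j\le k}$ be any minimizer of
\[
G=\frac12\Big\|\y-\sum_jc_j\vb(s_j)\Big\|_\mZ^2+\sum_j|c_j|\qquad\text{over } s_j\in I_j,\ c_j\in\C .
\]
One exists because $G$ is continuous, the $I_j$ are compact, and $G\ge\sum_j|c_j|$. Put
\[
\hat\x=\sum_jc_j\vb(s_j),\qquad Q(s)=\vb(s)^H\mZ(\y-\hat\x),\qquad \delta_j=s_j-s_j^\star,\qquad \alpha=\max_j|c_j-c_j^\star| .
\]
The polynomial $Q$ extends to an entire function, and for each $j$
\begin{equation}\label{eqn:Q}
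Q(s_j+z)=c_j^\star K(z+\delta_j)-c_jK(z)+E_j(z),
\end{equation}
where
\[
E_j(z)=W(s_j+z)+\sum_{m\ne j}\big[c_m^\star K(s_j+z-s_m^\star)-c_mK(s_j+z-s_m)\big].
\]
Since $|c_m^\star||\delta_m|\le0.1$, the $m$th bracket has modulus at most
\[
\alpha\,|K(s_j+z-s_m)|+0.1\max_{\xi_m\in I_m}|K'(s_j+z-\xi_m)| .
\]
Suppose that $|\im z|\le1$, and that $s_j+\re z$ is at distance at least $u\in[1.95,3.9]$ from every $I_m$ with $m\ne j$. Then Lemma~\ref{lem:tail} gives
\begin{equation}\label{eqn:E}
|E_j(z)|\le0.01+(2.25\,\alpha+1.4)\Big(\frac{\cosh(\im z)}u\Big)^4 .
\end{equation}

\subsubsection{Showing Interpolation}

Minimality of $G$ in $c_j$ says that $Q(s_j)$ is a subgradient of $|\cdot|$ at $c_j$. That is, $|Q(s_j)|\le1$, and $Q(s_j)=\sign(c_j)$ if $c_j\ne0$. Take $z=0$ in \eqref{eqn:Q}, and use Lemma~\ref{lem:lobe}(b) and \eqref{eqn:E} with $u=3.9$:
\[
|c_j^\star-c_j-Q(s_j)|\le|c_j^\star|\delta_j^2+|E_j(0)|\le0.001+0.01+\frac{2.25\,\alpha+1.4}{3.9^4}\le0.018+0.01\,\alpha .
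\]
Maximizing over $j$ yields $\alpha\le1.018+0.01\alpha$. Therefore
\begin{equation}\label{eqn:coef}
\alpha\le1.03,\qquad |c_j^\star-c_j-Q(s_j)|\le0.03 .
\end{equation}
As $|c_j^\star|\ge10$, no $c_j$ vanishes, and Interpolation holds.

The factor $2.25\alpha+1.4$ in \eqref{eqn:E} is now at most $3.72$. For $z=\xi+i\eta$ in the closed unit disc we may take $u=3.9-|\xi|$, and
\[
\cosh\eta\le1+0.55\,\eta^2\le1.55-0.55\,\xi^2\le0.42\,(3.9-|\xi|).
\]
The last step holds because $0.55t^2-0.42t+0.088$ has negative discriminant. Hence
\begin{equation}\label{eqn:disc}
|E_j(z)|\le0.01+3.72\cdot0.42^4<0.13\qquad\text{for }|z|\le1 .
\end{equation}

\subsubsection{Showing That the Constraints Are Inactive}

Fix $j$. Multiplying $\y$, $\w$ and all coefficients by one unimodular number, we may assume that $c_j>0$, so that $Q(s_j)=1$. By \eqref{eqn:coef}, $c_j^\star$ is within $0.03$ of the positive number $c_j+1$, and thus $\re c_j^\star\ge0.99|c_j^\star|$.

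We have $\partial G/\partial s_j=-c_j\re Q'(s_j)$. Moving $s_j$ toward $s_j^\star$ is feasible and cannot decrease $G$, so $\delta_j\re Q'(s_j)\ge0$. Also $|E_j'(0)|\le0.13$, by \eqref{eqn:disc} and Cauchy's estimate. Differentiating \eqref{eqn:Q} and using Lemma~\ref{lem:lobe}(b), we get
\[
0\le\delta_j\re Q'(s_j)=(\re c_j^\star)\,\delta_jK'(\delta_j)+\delta_j\re E_j'(0)\le-1.31\,|c_j^\star|\delta_j^2+0.13\,|\delta_j| .
\]
It follows that $|c_j^\star||\delta_j|<0.1$. So $s_j$ is interior to $I_j$, the derivative $\partial G/\partial s_j$ vanishes, and
\begin{equation}\label{eqn:stat}
\re Q'(s_j)=0 .
\end{equation}

\subsubsection{Showing Boundedness}

\paragraph{Near region.} Keep $j$ and the normalization $c_j>0$. By Lemma~\ref{lem:lobe}(a), the function
\[
R(z):=\frac{Q(s_j+z)}{K(z)}-1=(c_j^\star-c_j-1)+c_j^\star\Big(\frac{K(z+\delta_j)}{K(z)}-1\Big)+\frac{E_j(z)}{K(z)}
\]
is holomorphic on the closed unit disc. By the same lemma, \eqref{eqn:coef} and \eqref{eqn:disc}, it satisfies there
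\[
|R|\le0.03+0.2+0.26<\tfrac12 .
\]
Moreover $R(0)=0$, and $R'(0)=Q'(s_j)$ has zero real part by \eqref{eqn:stat}. Thus the holomorphic function $\frac12\big(R(z)+\overline{R(\bar z)}\big)$ is also bounded by $\frac12$, vanishes to second order at $0$, and equals $\re R$ on the real axis. The Schwarz lemma, applied to both functions, gives
\[
|R(t)|\le\tfrac12|t|,\qquad|\re R(t)|\le\tfrac12t^2\qquad\text{for }-1\le t\le1 .
\]
With Lemma~\ref{lem:lobe}(c), we conclude that for $0<|t|\le1$,
\[
|Q(s_j+t)|^2=K(t)^2\big(1+2\re R(t)+|R(t)|^2\big)\le e^{-1.32t^2}(1+1.25\,t^2)<1 .
\]
The normalization does not affect $|Q|$, so this holds for every $j$.

\paragraph{Far region.} Let $s$ be at distance more than $1$ from all of $s_1,\ldots,s_k$, and let $I_j$ be an interval nearest to $s$. Every other interval is at distance at least $3.9/2=1.95$ from $s$. Write $s=s_j+t$ modulo $\pi M$, with $1<|t|\le\pi M/2$. Then \eqref{eqn:Q}, Lemma~\ref{lem:lobe}(c) and \eqref{eqn:E} give
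\[
|Q(s)|\le\alpha K(t)+0.1\sup_\R|K'|+|E_j(t)|\le1.03\cdot0.52+0.12+0.01+\frac{3.72}{1.95^4}<0.93 .
\]

\subsubsection{Proof of Theorem~\ref{thm:main}}

The matrix $[K(s_j-s_m)]$ has unit diagonal. By Lemma~\ref{lem:tail}, its off-diagonal absolute row sums are at most $2.25/3.9^4<1$, so it is nonsingular. We have shown Interpolation and Boundedness. Proposition~\ref{pro:bip} therefore identifies $\hat\x$ as the unique solution, with the unique norm-attaining decomposition given by $\hat c_j=c_j$ and $\hat f_j=s_j/(\pi M)$. Restoring $\lambda$, we obtain from $s_j\in I_j$ and \eqref{eqn:coef} that
\[
|c_j^\star||\hat f_j-f_j^\star|\le\frac{0.1\lambda}{\pi M}\le\frac{0.064\lambda}n,\qquad|\hat c_j-c_j^\star|\le1.03\lambda .
\]
These are the bounds \eqref{eqn:bounds}.\hfill$\square$

\section{Conclusions}

The support recovery theorem of Li and Tang follows from one constrained minimization and one bound on the interference between atoms. Because that bound holds on a complex disc, Cauchy's estimate and the Schwarz lemma supply the first- and second-order information that the argument needs. The dynamic range drops out because each location error $\delta_j$ is only ever multiplied by its own coefficient $c_j^\star$. The constants were chosen for easy checking and have not been optimized.

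\appendix

\section{Jackson Kernel Estimates}\label{sec:A}

\subsection{Proof of Lemma~\ref{lem:lobe}}

Let $p$ range over the positive integers not divisible by $M$, and put $\kappa_p=(\pi p)^{-2}$. Euler's product for the sine turns \eqref{eqn:K} into
\[
K(z)=\prod_p(1-\kappa_pz^2)^4,\qquad\frac{K'(z)}{K(z)}=-z\sum_p\frac{8\kappa_p}{1-\kappa_pz^2}.
\]
Set $\tau:=-K''(0)=8\sum_p\kappa_p=\frac43(1-M^{-2})$, so that $1.333\le\tau\le4/3$.

For $|z|\le1$, the product gives $|K(z)|\ge K(1)\ge\sin^41>1/2$. For $|z|\le1.01$, the sum gives
\[
|K'(z)/K(z)|\le\frac{1.01\,\tau}{1-1.01^2/\pi^2}<1.6 .
\]
Integrating from $z$ to $z+\delta$, where $|z|\le1$, we get $|K(z+\delta)/K(z)-1|\le e^{1.6|\delta|}-1\le2|\delta|$. This proves (a).

For real $|s|\le\pi$, all factors $1-\kappa_ps^2$ lie in $[0,1]$, so
\[
1-\tau s^2/2\le K(s)\le e^{-\tau s^2/2}.
\]
Together with $\delta K'(\delta)\le-\tau\delta^2K(\delta)$, this proves (b). It also proves the first claim of (c) for $|s|\le\pi$. For $\pi\le|s|\le\pi M/2$, we have $|M\sin(s/M)|\ge2|s|/\pi\ge2$, so $K(s)\le1/16$. Finally, $\sum_\ell Z_\ell=1$ and the Cauchy--Schwarz inequality give, for real $s$,
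\[
|K'(s)|^2\le\sum_\ell Z_\ell(2\ell/M)^2=\tau<1.2^2 .
\]
This completes (c).\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:tail}}

Let $1.95\le|t|\le\pi M/2$, and put $S(t)=|M\sin(t/M)|$ and $\zeta=t+i\eta$. From $\csc^2\theta\le\theta^{-2}+1$ on $(0,\pi/2]$ we get $S(t)^{-2}\le t^{-2}+M^{-2}$. Since $M\ge65$, it follows that
\[
S(t)^{-1}\le0.52,\qquad S(t)^{-4}\le\frac1{t^4}+\frac{2+\pi^2/4}{M^2t^2}\le\frac1{t^4}+\frac1{900\,t^2}.
\]
The identities $|\sin\zeta|^2=\sin^2t+\sinh^2\eta$ and $|\cos\zeta|^2=\cos^2t+\sinh^2\eta$, applied also at $\zeta/M$, show that
\[
|\sin\zeta|,\,|\cos\zeta|\le\cosh\eta,\qquad|M\sin(\zeta/M)|\ge S(t),\qquad|M^{-1}\cot(\zeta/M)|\le S(t)^{-1}.
\]
Hence $|K(\zeta)|\le S(t)^{-4}\cosh^4\eta$, and
\[
|K'(\zeta)|=\frac{4\,|\sin\zeta|^3\,\big|\cos\zeta-M^{-1}\cot(\zeta/M)\sin\zeta\big|}{|M\sin(\zeta/M)|^4}\le6.08\,S(t)^{-4}\cosh^4\eta .
\]
Now reduce each $t_m=\xi-\xi_m$ modulo $\pi M$ to $[-\pi M/2,\pi M/2]$. On either side of $0$, the $p$th of these numbers has modulus at least $pu$. Therefore
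\[
\sum_mS(t_m)^{-4}\le2\sum_{p\ge1}\Big(\frac1{(pu)^4}+\frac1{900(pu)^2}\Big)=\Big(\frac{\pi^4}{45}+\frac{\pi^2u^2}{2700}\Big)\frac1{u^4}\le\frac{2.25}{u^4}.
\]
Both claims follow, since $6.08\cdot2.25<14$.\hfill$\square$

\section{Bounding the Gaussian Noise on a Strip}\label{sec:B}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $z=\xi+i\eta$ with $|\eta|\le5/4$. By \eqref{eqn:Z} and \eqref{eqn:K},
\[
\E|W(z)|^2=\sigma^2\sum_\ell Z_\ell^2e^{4\ell\eta/M}\le\frac{\sigma^2}MK(2i\eta)\le\frac{\sigma^2}M\Big(\frac{\sinh2.5}{2.5}\Big)^4\le\frac{70\sigma^2}n=:v .
\]
So $|W(z)|^2$ is distributed as $v_1g_1^2+v_2g_2^2$, with independent standard normal $g_1,g_2$ and $0\le v_1,v_2\le v$. Consequently $\Phi(z):=\exp(|W(z)|^2/(4v))$ satisfies $\E\Phi(z)\le(\E e^{g_1^2/4})^2=2$.

The function $\Phi$ has period $\pi M$. It is subharmonic, being a series with positive coefficients in the moduli of the entire functions $W^{2p}$. The sub-mean value inequality on discs of radius $1/4$ gives
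\[
\E\sup_{|\im z|\le1}\Phi(z)\le\frac{16}\pi\,\E\int_0^{\pi M}\!\!\int_{-5/4}^{5/4}\Phi(\xi+i\eta)\,d\eta\,d\xi\le80M\le n^2 .
\]
By Markov's inequality, the supremum is at most $n^4$ with probability at least $1-1/n^2$. On that event, $|W|^2\le16v\log n=1120\gamma_0^2<(34\gamma_0)^2$ throughout the strip $|\im z|\le1$.
\end{proof}

\section{Proof of Proposition~\ref{pro:bip}}\label{sec:C}

Put $L(\x)=\re\{\x^H\mZ(\y-\hat\x)\}/\lambda$. For any decomposition $\x=\sum_mc_m'\vb(s_m')$ with nonzero coefficients,
\begin{equation}\label{eqn:L}
L(\x)=\re\sum_m\overline{c_m'}\,Q(s_m')\le\sum_m|c_m'|,
\end{equation}
and equality forces every $s_m'$ to be one of the $s_j$. Thus $L(\x)\le\|\x\|_\A$, and Interpolation gives $L(\hat\x)=\sum_j|c_j|=\|\hat\x\|_\A$. Expanding the square in \eqref{eqn:primal}, we find
\[
F(\x)-F(\hat\x)=\tfrac12\|\x-\hat\x\|_\mZ^2+\lambda\big(\|\x\|_\A-L(\x)\big)\ge0 .
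\]
So $\hat\x$ is a solution, and any solution $\x$ satisfies $\mZ(\x-\hat\x)=0$ and $L(\x)=\|\x\|_\A$.

Take any decomposition of such an $\x$ that attains $\|\x\|_\A$. One exists because the convex hull of the compact set $\{e^{i\phi}\va(f)\}$ is compact. Equality holds in \eqref{eqn:L}, so after merging repeated atoms the decomposition reads $\x=\sum_{m=1}^kc_m'\vb(s_m)$, with zero coefficients now allowed. Then
\[
0=\vb(s_j)^H\mZ(\x-\hat\x)=\sum_mK(s_j-s_m)(c_m'-c_m)\qquad\text{for all }j,
\]
and nonsingularity gives $c_m'=c_m$ for all $m$.\hfill$\square$

\end{document}
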